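\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\title{Short proofs for low nonnegative rank matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kubjas and Mets\"alampi that determines the $3\times 3$ patterns for which completability to rank at most two implies completability to nonnegative rank at most two. The proof makes two rows of a real completion proportional and then takes absolute values. It uses no earlier result on nonnegative rank or on matrix completion. The same argument works for every size and every rank when all but two rows have at most one observed entry. For rank three, we replace three counterexamples of Kubjas and Mets\"alampi, two of which were verified by computer, with one partial zero-one matrix that can be checked by inspection.
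\end{abstract}

\section{Introduction}\label{sec:introduction}

The \emph{nonnegative rank} $\rank_+(M)$ of a matrix $M\in\mathbb{R}_{\geq0}^{p\times q}$ is the least $r$ such that $M=AB$ for some $A\in\mathbb{R}_{\geq0}^{p\times r}$ and $B\in\mathbb{R}_{\geq0}^{r\times q}$. Equivalently, it is the least number of nonnegative vectors whose nonnegative combinations include all rows of $M$. In particular, $\rank(M)\leq\rank_+(M)$. Suppose that only some entries of a matrix are observed, and that they are nonnegative. This paper is about two questions. If the matrix can be completed to rank at most $r$, can it be completed to nonnegative rank at most $r$? Does it help to know that some completion of rank at most $r$ has no negative entries?

Completion to low rank is a classical subject, see~\cite{CJRW89,Woe89}. For fully observed nonnegative matrices, rank and nonnegative rank agree when the rank is at most two~\cite[Theorem 4.1]{CR93}, and they can differ when the rank is three~\cite{Tho74}. The nonnegative rank of partial matrices appears in Shitov's work on the complexity of nonnegative factorization~\cite{Shi17}, where it is bounded from below by means of zero patterns.

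Kubjas and Mets\"alampi~\cite{KM26} studied both questions. For $r=1$ they observed that taking absolute values gives a positive answer. For $r=2$ they classified the $3\times3$ patterns for which the answer to the first question is always positive~\cite[Theorem 3.6]{KM26}. For $r=3$ they answered the second question negatively, using a description of completions by nested cones.

Our main result is a simpler proof of their classification (Theorem~\ref{thm:main}). The only earlier proof that we know is the original one, which is already fairly short. It takes a row with at most one observed entry, and branches according to whether this is a nonzero entry in an otherwise zero column. If not, the other two rows are completed first, and an extension lemma copies a multiple of one of them. If so, the other two rows are shown to have a completion of rank at most one, the result for $r=1$ is applied to them, and the rank-two theorem of Cohen and Rothblum finishes the argument.

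We borrow two operations from~\cite{KM26}, copying a row and taking absolute values, and we use the same example for the negative direction. The new point is to copy the row \emph{inside the given real completion}, with a multiplier of either sign. There the bound on the rank ensures that two rows can always be made proportional, wherever the zeros are. Taking absolute values once, at the end, then gives an explicit nonnegative factorization. Thus the branching on zeros, the auxiliary completion problems and the Cohen--Rothblum theorem all drop out. The argument also extends to arbitrary size and rank (Proposition~\ref{prop:general}).

Our second simplification concerns $r=3$. Erasing entries from a matrix of Thomas~\cite{Tho74} gives counterexamples for all three $4\times4$ patterns treated in~\cite{KM26} (Proposition~\ref{prop:rank3}). For completeness, we also prove the other two theorems of~\cite{KM26}, on one missing entry and on nested cones. These two proofs use standard arguments, and we claim no novelty for them. Table~\ref{table:comparison} compares the tools.

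\begin{table}[ht]
\centering
\small
\begin{tabular}{|p{3.7cm}|p{5.3cm}|p{4.7cm}|}
\hline
Result in \cite{KM26} & Tools used there & Tools used here\\
\hline
$3\times3$ patterns \newline (Thm.~3.6) & Extension lemma, rank-1 completion, Cohen--Rothblum theorem & Two proportional rows \newline (Thm.~\ref{thm:main})\\
\hline
Failure for $r=3$ \newline (Ex.~4.7, 5.7, 5.9) & Nested polygons, five critical configurations, two computer checks & Four ones and six zeros \newline (Prop.~\ref{prop:rank3})\\
\hline
One missing entry \newline (Thm.~4.9) & A lemma on submatrices, rank analysis of a Jacobian & Elimination, tangent space \newline (Thm.~\ref{thm:one}, Rem.~\ref{rem:singular})\\
\hline
Nested cones (Thm.~5.2) & Geometry of nonnegative rank & The same (Thm.~\ref{thm:cones})\\
\hline
\end{tabular}
\caption{The original proofs and the present ones.}
\label{table:comparison}
\end{table}

The paper is organized as follows. Section~\ref{sec:background} contains two standard lemmas, which are needed only in the last section. Section~\ref{sec:rank2} proves the classification and can be read on its own. Section~\ref{sec:one} deals with one missing entry, and Section~\ref{sec:rank3} with nested cones and the counterexamples for $r\geq3$.

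\textbf{Notation and conventions.} A \emph{pattern} is a set $E\subseteq[p]\times[q]$ of observed positions. A \emph{partial matrix} is an element $M_E\in\mathbb{R}^E$, and it is \emph{nonnegative} if $M_E\in\mathbb{R}^E_{\geq0}$. A \emph{completion} of $M_E$ is a real $p\times q$ matrix that agrees with it on $E$. As in~\cite{KM26}, deleting row $i$, column $j$, or both from $M$ gives $M_{\hat i,:}$, $M_{:,\hat j}$, or $M_{\hat i,\hat j}$, and $\cone(M)$ is the cone generated by the columns of $M$. A \emph{multiple} always means a real multiple, possibly zero.

\section{Background}\label{sec:background}

In this section, we recall two facts about nonnegative rank, with proofs. The first is the fooling set bound, see~\cite{CR93,FKPT13}.

\begin{lemma}\label{lem:fooling}
Let $M\in\mathbb{R}_{\geq0}^{n\times n}$ have a positive diagonal, and suppose that $m_{ij}m_{ji}=0$ for all $i\neq j$. Then $\rank_+(M)\geq n$.
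\end{lemma}

\begin{proof}
Let $M=AB$ with $A,B\geq0$. For each $i$, choose $k(i)$ with $a_{i,k(i)}b_{k(i),i}>0$. If $k(i)=k(j)$, then $m_{ij}$ and $m_{ji}$ are both positive, so $i=j$. Hence $A$ has at least $n$ columns.
\end{proof}

The second fact underlies the geometric description of nonnegative rank in~\cite{CR93,Vav09}. To real matrices $A\in\mathbb{R}^{p\times r}$ and $B\in\mathbb{R}^{r\times q}$ we attach the cones
\begin{equation}\label{eq:cones}
\hat P=\cone(B),\qquad \hat Q=\{x\in\mathbb{R}^r\mid Ax\geq0\}.
\end{equation}
A \emph{simplicial cone} in $\mathbb{R}^r$ is a cone of the form $\cone(C)$ with $C\in\operatorname{GL}_r(\mathbb{R})$.

\begin{lemma}\label{lem:cones}
For $C\in\operatorname{GL}_r(\mathbb{R})$, we have $\hat P\subseteq\cone(C)\subseteq\hat Q$ if and only if $C^{-1}B\geq0$ and $AC\geq0$.
\end{lemma}

\begin{proof}
We have $\cone(C)=\{x\mid C^{-1}x\geq0\}$, and each inclusion can be tested on generators.
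\end{proof}

\section{Nonnegative rank-2 completion}\label{sec:rank2}

In this section, we state the classification (Theorem~\ref{thm:main}), recall the example that gives its negative half (Example~\ref{ex:diagonal}), and prove it. We then treat fully observed matrices (Remark~\ref{rem:full}) and larger matrices (Proposition~\ref{prop:general}).

\begin{theorem}[{\cite[Theorem 3.6]{KM26}}]\label{thm:main}
Let $E\subseteq[3]\times[3]$ be a pattern with at least one missing entry. The following are equivalent.
\begin{enumerate}
\item For every $M_E\in\mathbb{R}_{\geq0}^E$, a completion of nonnegative rank at most two exists if and only if a completion of rank at most two exists.
\item Some row or column contains at least two missing entries.
\end{enumerate}
\end{theorem}

\begin{example}[{\cite[Example 3.7]{KM26}}]\label{ex:diagonal}
We have
\[
\det\begin{pmatrix}a&0&1\\ 1&b&0\\ 0&1&c\end{pmatrix}=1+abc.
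\]
Let one, two or three of $a,b,c$ be missing, and set the others equal to $1$. Filling one missing entry with $-1$ and the rest with $1$ gives a singular completion. Every nonnegative completion has determinant at least $1$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (2) fails, we can permute the columns so that all missing entries are on the diagonal. Then (1) fails by Example~\ref{ex:diagonal}.

Assume (2). After transposing and permuting if necessary, the entries $(3,2)$ and $(3,3)$ are missing. One implication in (1) is the inequality $\rank\leq\rank_+$. For the other, let $x,y,z$ be the rows of a completion of rank at most two.

\emph{We may assume that one row is a multiple of another.} Indeed, if this does not already hold for $x$ and $y$, then $z=\alpha x+\beta y$. By symmetry, let $|x_1|\geq|y_1|$. Then $y_1$ is a multiple of $x_1$, and hence $z_1=\lambda x_1$ for some $\lambda\in\mathbb{R}$. Replacing $z$ by $\lambda x$ changes no observed entry.

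\emph{Now replace every entry by its absolute value.} The observed entries are nonnegative, so the result is again a completion. One of its rows is a nonnegative multiple of another, so its nonnegative rank is at most two.
\end{proof}

\begin{remark}\label{rem:full}
The pattern with no missing entries falls vacuously under the exception in~\cite[Theorem 3.6]{KM26}, but it does satisfy (1). To see this, take a nontrivial linear relation between the three nonnegative rows. Unless some row is zero, its coefficients take both signs, and one of the signs occurs exactly once. Either way, some row is a nonnegative combination of the other two.
\end{remark}

The two steps of the proof apply in any size and rank.

\begin{proposition}\label{prop:general}
Let $M_E$ be a nonnegative partial $p\times q$ matrix in which at most two rows have more than one observed entry. If $M_E$ has a completion of rank $r$, then it has a completion of nonnegative rank at most $r$.
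\end{proposition}

\begin{proof}
We may assume that $r\geq1$ and that every row after the second has at most one observed entry. Go through the rows of the given completion from the top, and keep those that are not in the span of the earlier ones. This gives a basis $b_1,\dots,b_r$ of the row space such that each of the first two rows is a multiple of some $b_k$.

Suppose that a later row has its observed entry in column $j$. This entry is a linear combination of the numbers $b_{1j},\dots,b_{rj}$, so it is a multiple $\lambda b_{kj}$ of one with the largest absolute value. Replace the row by $\lambda b_k$. Replace rows without observed entries by zero. We now have a completion in which every row is a multiple of some $b_k$. Its entrywise absolute value is a completion in which every row is a nonnegative multiple of one of the $r$ vectors $|b_1|,\dots,|b_r|$.
\end{proof}

By Example~\ref{ex:diagonal}, one cannot allow three exceptional rows in Proposition~\ref{prop:general}.

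\section{One missing entry}\label{sec:one}

In this section, we prove parts (1)--(3) of~\cite[Theorem 4.9]{KM26}. Part (4) of that theorem follows from Proposition~\ref{prop:rank3}. The problem is the scalar case of minimal rank completion with one unknown block, see~\cite{Woe89,EGC21}.

\begin{theorem}\label{thm:one}
Let $M_E$ be a partial $p\times q$ matrix whose only missing entry is $(i,j)$. The values of $m_{ij}$ that give a completion of rank at most $r$ are as follows.
\begin{enumerate}
\item If $M_{\hat i,:}$ or $M_{:,\hat j}$ has rank less than $r$, every real value does.
\item If $M_{\hat i,:}$, $M_{:,\hat j}$ and $M_{\hat i,\hat j}$ all have rank $r$, exactly one value does.
\item Otherwise, no value does.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) holds because one extra row or column raises the rank by at most one.

In (2), put $N=M_{\hat i,\hat j}$. The observed parts of row $i$ and column $j$ have the form $u^TN$ and $Nv$. Row and column operations turn $M$ into $\diag(m_{ij}-u^TNv,\,N)$, so the only value is $m_{ij}=u^TNv$.

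For (3), suppose that the hypothesis of (1) fails and that $M=AB$ is a completion, where $A$ has $r$ columns. Then $M_{\hat i,:}=A_{\hat i,:}B$ and $M_{:,\hat j}=AB_{:,\hat j}$ have rank $r$. Thus $A_{\hat i,:}$ is injective and $B_{:,\hat j}$ is surjective. Their product $M_{\hat i,\hat j}$ has rank $r$, so the hypothesis of (2) holds.
\end{proof}

\begin{remark}\label{rem:singular}
In~\cite{KM26}, the condition in (1) is also identified with the singular locus of the projection that forgets $m_{ij}$ on the variety of matrices of rank at most $r<\min(p,q)$. Matrices of rank less than $r$ count as singular there, and they satisfy the condition. Let $M$ have rank $r$. The tangent space at $M$ consists of the matrices $Z$ that map $\ker M$ into the image of $M$~\cite[Lecture 14]{Har92}. Equivalently, $y^TZz=0$ for all $y\in\ker M^T$ and $z\in\ker M$. The differential of the projection fails to be injective exactly when $e_ie_j^T$ is tangent, that is, when $y_iz_j=0$ for all such $y,z$. This means that $y_i=0$ for all $y$, or $z_j=0$ for all $z$. In other words, deleting row $i$ or column $j$ lowers the rank, which is the condition in (1).
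\end{remark}

\section{Nonnegative rank-3 completion}\label{sec:rank3}

In this section, we record the characterization by nested cones (Section~\ref{sec:geometric}). We then construct the counterexamples for $r\geq3$ without using it (Section~\ref{sec:examples}).

\subsection{Nested cones}\label{sec:geometric}

Fix $r$ and a nonnegative partial matrix $M_E$. Its \emph{family of nested cones} consists of the pairs~\eqref{eq:cones} for all $A\in\mathbb{R}^{p\times r}$ and $B\in\mathbb{R}^{r\times q}$ such that $AB$ is a nonnegative completion of $M_E$.

\begin{theorem}[{cf.~\cite[Theorem 5.2]{KM26}}]\label{thm:cones}
The partial matrix $M_E$ has a completion of nonnegative rank at most $r$ if and only if a simplicial cone lies between $\hat P$ and $\hat Q$ for some pair $(\hat P,\hat Q)$ in its family.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:cones}. If $AB$ is a completion with $A,B\geq0$, take $C=\Id_r$. Conversely, if $\hat P\subseteq\cone(C)\subseteq\hat Q$, then $(AC)(C^{-1}B)$ is a nonnegative factorization of the completion $AB$.
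\end{proof}

The proof does not change the completion, so one may restrict both sides to completions of rank exactly $r$. One may also prescribe the factors of a fully observed submatrix of rank $r$, as is done in~\cite{KM26}. Indeed, any two rank factorizations of that submatrix differ by some $G\in\operatorname{GL}_r(\mathbb{R})$, and passing from $(A,B)$ to $(AG,G^{-1}B)$ only moves the cones by $G^{-1}$.

\subsection{Up to six entries missing}\label{sec:examples}

Consider Thomas's matrix $S$~\cite{Tho74}, and the partial matrix $T$ obtained by erasing six of its entries:
\[
S=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix},
\qquad
T=\begin{pmatrix}1&?&?&0\\0&1&?&?\\0&0&1&?\\?&0&0&1\end{pmatrix}.
\]
The usual proof that $\rank_+(S)=4$ needs only the entries kept in $T$. The same kind of argument is applied to partial matrices in~\cite[Section 3]{Shi17}.

\begin{proposition}\label{prop:rank3}
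Let $r\geq3$. In the block diagonal matrix $\diag(S,\Id_{r-3})$, erase any subset of the six positions marked in $T$. The resulting partial matrix has a nonnegative completion of rank $r$, but no completion of nonnegative rank at most $r$.
\end{proposition}

\begin{proof}
The first three rows of $S$ are independent, and rows $1$ and $3$ have the same sum as rows $2$ and $4$. Hence $\diag(S,\Id_{r-3})$ is a nonnegative completion of rank $r$. All $r+1$ diagonal entries are observed and equal to $1$. For each $i\neq j$, at least one of the positions $(i,j)$ and $(j,i)$ holds an observed zero. By Lemma~\ref{lem:fooling}, every nonnegative completion has nonnegative rank at least $r+1$.
\end{proof}

\begin{example}
Let $r=3$, and erase $\{(1,2)\}$, or $\{(1,3),(2,3)\}$, or $\{(1,2),(2,3)\}$. After a permutation of the columns, the missing positions are
\[
\{(1,1)\},\qquad \{(1,1),(2,1)\},\qquad \{(1,1),(2,2)\},
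\]
respectively. These are the patterns of~\cite[Examples 4.7, 5.7 and 5.9]{KM26}, so Proposition~\ref{prop:rank3} recovers the negative answer for each of them. Our examples rely on observed zeros. Examples 4.7 and 5.9 of~\cite{KM26} have the additional feature that all observed entries are positive, which we do not reproduce.
\end{example}

\end{document}
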